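# Tight Limits of Primal-Dual World Model Adaptation Flows for Robust Offline Model-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust offline model-based reinforcement learning trains a policy against the worst world model in a KL ball. ROMBRL (Chen et al., 2025) searches for that model with a primal-dual iteration and adds a second-order Stackelberg correction to the policy gradient. It prescribes learning rates $\eta_\phi\gg\eta_\lambda\gg\eta_\theta$ for the model, the multiplier and the policy. We determine how much a policy update can achieve on top of this model update, in continuous time with exact gradients.

We consider smooth instances whose inner problem is gradient dominated with a sufficiently large constant $\kappa$, and hence has no spurious local solutions. Among policy updates that see the return only near the visited models, the best worst-case long-run gap in robust return is $\Theta(\min\{1,\kappa\sqrt{\eta_\phi/\eta_\lambda}\})$. The prescribed ordering therefore leaves a constant gap, whatever correction is used. If the return is concave in the policy parameter, uncorrected projected gradient ascent attains the optimal order.

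The correction can also do harm. On one-step instances with a nearly singular Schur complement, it makes a softmax policy follow any prescribed continuous payoff function to any accuracy. In particular, the policy can converge to an action worth at most $\delta$ under every model, although another action is worth at least $1-\delta$ under every model.

## 1. Introduction and Related Works

Adversarial methods for offline model-based RL adapt the world model while the policy is trained. RAMBO (Rigter et al., 2022) does so with a fixed penalty weight. Chen et al. (2025) make the weight a Lagrange multiplier and extend the Stackelberg dynamics of Fiez et al. (2020) to the resulting constrained follower. Their Theorem 3.1 bounds the suboptimality of the exact maximin policy, and their Eq. (9) is meant to compute that policy.

For the ordering of the three learning rates, they appeal to Fiez et al. and to Paternain et al. (2023). The latter work treats constraints that are expected returns, which a KL divergence averaged over a fixed dataset is not. **We ask how close these dynamics come to the maximin policy, and how much a better policy update could help.** The question is uninformative if the inner problem has bad local minima, so we exclude them.

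Several of our ingredients have precedents.

- Multiplier flows are known to oscillate, and to be unstable at some constrained minima where the Lagrangian is not convex (Arrow et al., 1958; Platt & Barr, 1987).
- Hsieh et al. (2021) construct cycles that keep min-max algorithms away from a solution. Ha (2026) obtains cycles of gradient descent-ascent under an inner Polyak–Łojasiewicz condition when the timescale ratio is too small.
- Making the concave variable fast is the idea behind Lin et al. (2020). For discrete-time nonconvex-concave problems, they use a step-size ratio of order $\delta^{-4}$ to reach $\delta$-stationarity.
- Cycles can keep dominated strategies alive (Hofbauer & Sandholm, 2011), and replicator dynamics in matrix games can approximate general dynamical systems (Andrade et al., 2021).

The negative results above concern specified algorithms or families of algorithms. Our lower bound allows any leader with local information, and it is matched by an upper bound at every ratio. We know of no earlier tight bound of this kind.

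Our contributions are: (1) a lower bound on the gap that holds for leaders with arbitrary memory, computation and derivative information; (2) a matching upper bound, which also shows that a ratio $\eta_\lambda/\eta_\phi$ of order $\delta^{-2}$ is necessary and sufficient for the flow to reach average KKT residual $\delta$; and (3) a universality theorem for the constrained Stackelberg update under its prescribed ordering.

## 2. Background

**Robust Offline Model-based RL:** Let $J(\theta,\phi)\in[0,1]$ be the normalized return of policy $\theta\in\Theta$ in model $\phi\in\mathbb R^d$. Let $\bar\phi$ be a maximum likelihood model for the dataset $\mathcal D_\mu$, and define

$$K(\phi)=\mathbb E_{\mathcal D_\mu}\mathrm{KL}(P_{\bar\phi}\|P_\phi),\qquad C=K-\epsilon,\qquad \Phi=\{C\le0\}.$$

The robust return is $V(\theta)=\min_{\phi\in\Phi}J(\theta,\phi)$, and $\mathrm{gap}(\theta)=\sup V-V(\theta)$.

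Our examples are *one-step instances*. The agent picks an action $a$ and receives a Bernoulli reward with mean $r_a(\phi)$. The data come from one further state-action pair. Its next state is modeled as $\mathcal N(m(\phi),I)$ and has sample mean zero. Any zero of $m$ can then serve as $\bar\phi$, and $K=|m|^2/2$.

**The Primal-Dual Follower:** Normalize $\eta_\phi=1$ and put $\tau=\eta_\lambda/\eta_\phi$. The continuous-time form of ROMBRL's model update is

$$\dot\phi=-\nabla_\phi J-\lambda\nabla C,\qquad \dot\lambda=\begin{cases}\tau C,&\lambda>0,\\ \tau C_+,&\lambda=0,\end{cases}\qquad \phi(0)=\bar\phi, \tag{1}$$

where $C_+=\max\{C,0\}$. We take $\lambda(0)=1$ unless stated otherwise. The case $\tau=0$ is a fixed penalty weight.

We use one scaling rule. Eq. (1) for the return $\alpha J$ becomes Eq. (1) for $J$, with ratio $\tau/\alpha^2$, in the variables $\alpha t$ and $\lambda/\alpha$.

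**Leader Rules:** A *leader rule* chooses $\theta(t)$ measurably, possibly at random. It may use the dataset, the function $C$ and the past trajectory. It may also use $J(\theta',\phi')$ for every policy $\theta'$ and every $\phi'$ within distance $1/2$ of a model already visited. This covers all three policy updates of Chen et al., as well as corrections of any order.

**Benign Instances:** Define the KKT residual

$$\mathrm{res}(\theta,\phi)=C_++\min_{\mu\ge0}\big(|\nabla_\phi J+\mu\nabla C|+\mu|C|\big).$$

**Definition 2.1.** For $L,\kappa\ge1$, the class $\mathcal G(L,\kappa)$ consists of the smooth instances with the following properties.

1. $\Theta$ is compact and convex with diameter at most $L$, and $D=\{C\le1/L\}$ is compact.
2. The first and second derivatives of $J$ and $C$ have norm at most $L$ on $\Theta\times D$.
3. $|\nabla C|\ge1/L$ wherever $|C|\le1/L$.
4. $J(\theta,\phi)-V(\theta)\le\kappa\,\mathrm{res}(\theta,\phi)$ on $\Theta\times D$.

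By the last condition, every KKT point of the inner problem is a global minimizer.

## 3. Theoretical Results

We begin with the lower bound. (The proof is in Appendix A.)

**Theorem 3.1.** *There are absolute constants $L_0,\kappa_0,c>0$ with the following property. For every $\kappa\ge\kappa_0$ and $\tau_0\ge1$, there are two one-step instances in $\mathcal G(L_0,\kappa)$, with two actions, $d=2$ and the same convex $K$, such that for every $\tau\in[0,\tau_0]$, every $\lambda(0)\ge0$, every leader rule and every $t\ge0$,*

$$\tfrac12\sum_{i=1}^2\mathbb E\,\mathrm{gap}_i(\theta(t))\ge c\min\{1,\kappa/\sqrt{\tau_0}\}.$$

*Moreover, $\mathrm{res}(\theta(t),\phi(t))\ge c/\sqrt{\tau_0}$ in both instances at all times.*

With $\tau_0=1$, **one fixed pair of instances defeats every leader rule at every ratio $\eta_\lambda/\eta_\phi\le1$.** In these instances, the only route to the worst model is a thin corridor along the boundary of $\Phi$. The follower crosses that boundary too quickly to travel along it.

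The failure is compatible with the statistical assumption $\phi^*\in\Phi$ of Chen et al. Each instance has one worst model, shared by all policies. If it is the true model, then the maximin policy is optimal and the gap is a loss in true return. Small radii do not help. Replacing $(K,\epsilon)$ by $(wK,w\epsilon)$ acts on Eq. (1) by replacing $\tau$ with $w^2\tau$.

The next theorem matches the lower bound. (The proof is in Appendix B.)

**Theorem 3.2.** *For every $L$ there are $\tau_1,c$, depending only on $L$, such that the following hold on $\mathcal G(L,\kappa)$ for $\tau\ge\tau_1$.*

*(a) If $\theta(t)$ is $\sigma$-Lipschitz, then*

$$\frac1T\int_0^T\mathrm{res}^2\,dt\le c\Big(\frac1T+\frac1\tau+\sigma\Big).$$

*This part does not use condition 4.*

*(b) If $J$ is concave in $\theta$, then the flow $\dot\theta=\nabla_\theta J/\tau$, projected onto $\Theta$, satisfies*

$$\frac1T\int_0^T\mathrm{gap}\,dt\le c\Big(\frac\kappa{\sqrt\tau}+\frac\kappa{\sqrt T}+\frac\tau T\Big).$$

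*(c) Without concavity, a leader rule based on exhaustive search has $\mathrm{gap}\le c\kappa/\sqrt\tau$ after a finite time.*

The gap never exceeds one, so the two theorems settle every ratio.

**Corollary 3.3.** *For $L\ge L_0$, $\kappa\ge\kappa_0$ and all $\tau>0$,*

$$\inf_{\text{leader rules}}\ \sup_{\mathcal G(L,\kappa)}\ \limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\,\mathrm{gap}\,dt=\Theta\Big(\min\Big\{1,\kappa\sqrt{\eta_\phi/\eta_\lambda}\Big\}\Big),$$

*with constants that depend only on $L$.*

**A small worst-case gap on this class requires the multiplier to be faster than the model, which reverses the prescribed ordering.**

## 4. Universality of the Constrained Stackelberg Update

We now study ROMBRL's own leader. Put $\sigma=\eta_\theta/\eta_\phi$ and

$$A=\nabla_\phi^2(J+\lambda C),\qquad B=\nabla C,\qquad S=C-\lambda B^TA^{-1}B.$$

The leader's flow is

$$\dot\theta=\sigma\big[\nabla_\theta J-(\nabla^2_{\phi\theta}J)^TH\nabla_\phi J\big],\qquad H=A^{-1}+\lambda A^{-1}BS^{-1}B^TA^{-1}. \tag{2}$$

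For scalar $\phi$, this simplifies to $H=C/(AC-\lambda B^2)$. We use this expression also where $A=0$.

A direct computation gives $HB=(C/S)A^{-1}B$. At a KKT point, $\nabla_\phi J=-\lambda B$ and $\lambda C=0$. The correction therefore vanishes there whenever it is defined, in agreement with Danskin (1967). Its effect comes entirely from the times at which the follower is away from a KKT point. That effect can be arbitrary. (The proof is in Appendix C.)

**Theorem 4.1.** *Let $n\ge2$, $\bar r\in(0,1)^n$ and $\delta>0$. Let $f$ be any continuous map from the probability simplex to $\mathbb R^n$. There are $T_0,c_0>0$ and a smooth one-step instance, with $n$ actions, scalar $\phi$ and convex $K$, such that:*

*(a) $|r_a(\phi)-\bar r_a|\le\delta$ for all $a$ and $\phi$, and every $r_a$ is strictly decreasing on $\Phi$.*

*(b) Let $\pi=\mathrm{softmax}(\theta)$, $0<\tau\le c_0$ and $0<\sigma/\tau\le c_0$. From every $\theta(0)$, Eqs. (1) and (2) have a solution for all time, along which $AC-\lambda B^2<0$. For all $t\ge0$,*

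$$\theta_a(t+T_0/\tau)-\theta_a(t)=\frac{\sigma T_0}{\tau}\,\pi_a\big(f_a(\pi)-\pi\cdot f(\pi)+e_a(t)\big),\qquad |e_a(t)|\le\delta, \tag{3}$$

*where $\pi$ is evaluated at time $t$.*

Eq. (3) is an Euler scheme for softmax policy gradient with payoffs $f$, which need have no relation to the rewards. Choosing $f_a=v_a/\pi_a$ reproduces, up to error $\delta$, any continuous vector field $v$ on a compact subset of $\{\sum_a\theta_a=0\}$.

**Corollary 4.2.** *For every $\delta\in(0,1/2)$ there is a two-action instance with $r_1\ge1-\delta$ and $r_2\le\delta$ under every model, on which the following holds. For all sufficiently small $\tau$ and $\sigma/\tau$, and every $\theta(0)$, Eq. (2) gives $\pi_1\to0$. With the correction removed, $\pi_1\to1$.*

*Proof.* Apply Theorem 4.1 with accuracy $\delta/2$, $\bar r=(1-\delta/2,\delta/2)$ and $f=(0,1)$. The sum $\theta_1+\theta_2$ is conserved. Applying Eq. (3) to the less likely action shows that $\theta_1-\theta_2$ falls by at least $(\sigma T_0/2\tau)\min\{\pi_1,\pi_2\}$ in each window. Hence it tends to $-\infty$. Without the correction, its derivative is $2\sigma\pi_1\pi_2(r_1-r_2)\ge2\sigma\pi_1\pi_2(1-2\delta)$. ∎

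## 5. Conclusion

On benign instances, the ratio of the follower's two learning rates determines the best worst-case gap, and no local correction to the policy gradient improves its order. Under the prescribed ordering, the constrained Stackelberg correction can even select an action that is worse under every model.

These results concern exact-gradient flows and constructed model classes. They do not contradict the bound of Chen et al. for the exact maximin policy, or their experiments. We have not treated sampled gradients, tabular classes or augmented Lagrangian followers. The hard instances for large $\tau_0$ have large third derivatives, so stronger smoothness might improve the rate as $\tau\to\infty$.

## A. Proof of Theorem 3.1

All implied constants in this appendix are absolute.

**Construction.** Fix smooth functions on $\mathbb R$ as follows.

- $m_2\ge0$ is convex and vanishes exactly on $[-1,3]$. Put $k=m_2^2/2$.
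- $s\ge0$ has compact support, is positive on $[-2,2]$, and equals $x^2$ on $[1/2,3/2]$.
- $b$ is nondecreasing, zero on $(-\infty,1/2]$ and constant on $[4,\infty)$, with $b'=4$ on $[1,3]$.
- $q$ takes values in $[0,1]$, is zero on $[-1,1]$, and is one outside $(-2,2)$.
- $\chi$ is nondecreasing, zero on $(-\infty,1]$ and one on $[2,\infty)$.

Let $\phi=(x,y)$, $m=(x,m_2(y))$, $\bar\phi=0$ and $\epsilon=1/2$. Then $C=(x^2-1)/2+k(y)$. For $\delta\le10^{-3}$, define

$$h(x,y)=\tfrac12\beta\delta(y-2)^2+\beta\delta^2\,b(y/\delta)\,q\big((x-1)/\delta\big).$$

Here $\beta\le1$ is an absolute constant small enough that $|\partial_xh|\le\delta/4$. We flatten the term $(y-2)^2$ in the region $k(y)>1$, so that $h$ is bounded. For $\Gamma\le1$ and $i,a\in\{1,2\}$, put

$$R_a^i(x,y)=-\int_0^xs+h(x,y)-\Gamma\chi(y)\mathbf 1\{a\ne i\}.$$

Instance $i$ has rewards $r_a=1/2+\alpha R_a^i$, where the absolute constant $\alpha\le1$ keeps them in $[0,1]$. The policy parameter is $\theta=\pi_1\in[0,1]$. Conditions 1–3 of Definition 2.1 hold with an absolute $L_0\ge4$.

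Set $\delta=10^{-3}\alpha/\sqrt{\tau_0}$. By the scaling rule, we may work with $J=\sum_a\pi_aR_a^i$ and a ratio satisfying

$$\tau\delta^2\le10^{-6}. \tag{4}$$

This changes gaps and residuals by absolute factors only.

**First, we verify gradient dominance.** We claim that, on $D$,

$$|x-1|+\delta|y-2|=O(\mathrm{res}). \tag{5}$$

Since $D$ is bounded, we may assume that $\mathrm{res}$ is below a small constant. Let $\mu$ attain the minimum in its definition. On $D$, the quantity $-\partial_xJ=s-\partial_xh$ is bounded below by a positive constant. The inequality $|\partial_xJ+\mu x|\le\mathrm{res}$ then forces $x>0$ and bounds $\mu$ below by a positive constant. Hence $|C|=O(\mathrm{res})$.

Wherever $k'\ne0$, the derivative $\partial_yJ=\beta\delta(y-2)$ has the sign of $k'$. Thus $|\partial_yJ|+\mu|k'|\le\mathrm{res}$ throughout $D$. Convexity gives $k=O(|k'|)$ on $D$, so

$$|x-1|\le|x^2-1|\le2|C|+2k=O(\mathrm{res}).$$

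This proves Eq. (5) when $|x-1|\ge\delta$. When $|x-1|<\delta$, the factor $q$ vanishes and

$$\partial_yJ=\beta\delta(y-2)-\Gamma(1-\pi_i)\chi'(y).$$

These two terms never have opposite signs. Therefore $\beta\delta|y-2|\le\mathrm{res}$, which completes the proof of Eq. (5).

A minimizer over $\Phi$ exists and is a KKT point. By Eq. (5), it equals $(1,2)$ for every policy. Consequently,

$$\mathrm{gap}_i=\Gamma(1-\pi_i),\qquad J-V=O\big(|x-1|+(\delta+\Gamma)|y-2|\big)=O\big((1+\Gamma/\delta)\,\mathrm{res}\big).$$

Condition 4 follows with $\Gamma=\min\{1,c'\kappa\delta\}$, for a small absolute $c'$ and all $\kappa\ge\kappa_0$.

**Next, we show that the follower crosses $x=1$ quickly.** Consider the trajectory for as long as $0\le y\le3\delta$. In this strip $k=\chi=0$, so the trajectory depends on neither the policy nor $i$. For $x\in[1/2,3/2]$,

$$\dot x=x(x-\lambda-e),\qquad e=\partial_xh/x.$$

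We have $|e|\le|x-1|/2$, because $\partial_xh$ vanishes for $|x-1|\le\delta$. Define

$$E=\tfrac12(\lambda-1)^2+\tau U(x),\qquad U(x)=\int_1^x\frac{z^2-1}{2z}\,dz\ge0.$$

While $x\in[1/2,3/2]$ and $\lambda>0$,

$$\dot E=\tfrac\tau2(x^2-1)(x-1-e)\ge0.$$

The trajectory starts outside this interval. Entry at $x=1/2$ requires $\lambda\le1/2$, and entry at $x=3/2$ requires $\lambda\ge3/2$. Also, $E\ge1/2$ whenever $\lambda=0$. It follows that $E\ge1/8$ at all times when $x\in[1/2,3/2]$.

Call $|x-1|\le10\delta$ the *outer layer* and $|x-1|\le2\delta$ the *inner layer*. In the outer layer, $U\le(x-1)^2$, so $\tau U\le10^{-4}$ by Eq. (4). Hence

$$|\lambda-1|\ge0.49,\qquad 0.9|\lambda-1|\le|\dot x|\le1.1|\lambda-1|. \tag{6}$$

Every visit to the outer layer is therefore a monotone crossing of duration at most $50\delta$. During it, $\lambda$ changes by at most $550\tau\delta^2<10^{-3}$. The speed thus varies by a factor less than two.

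The inner layer has width $4\delta$, and the approach to it through the outer layer has width $8\delta$. So each visit to the inner layer lasts at most $10\delta$, and no longer than the approach that precedes it. In any time interval, every visit except possibly the first has its approach inside the interval. The times spent inside and outside the inner layer therefore satisfy

$$T_{\rm in}-T_{\rm out}\le10\delta. \tag{7}$$

**Last, we show that $y$ is trapped.** In the strip, $\dot y=\beta\delta\,(2-y-b'(y/\delta)q)$, which is positive at $y=0$. For $y\in[\delta,3\delta]$, it is at most $2\beta\delta$ inside the inner layer and at most $-2\beta\delta$ outside. A passage of $y$ from $\delta$ to $3\delta$ would give $2\delta\le20\beta\delta^2$ by Eq. (7), which is false. Hence $0\le y<3\delta$ forever.

The residual bound now follows from Eq. (5) inside $D$, and from $\mathrm{res}\ge C_+$ outside $D$. The leader sees only models with $y<1$, where the two instances coincide. So $\pi(t)$ has the same law in both, and the two expected gaps sum to $\Gamma$. ∎

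## B. Proof of Theorem 3.2

Implied constants in this appendix depend only on $L$. Gradients are in $\phi$ unless marked otherwise.

**First, we confine the multiplier's activity to a thin band.** This step holds for any policy path. On $D$,

$$\dot C=-\nabla C\cdot\nabla J-\lambda|\nabla C|^2.$$

While $0<C\le1/L$, this gives $\dot C\le L^2-\lambda/L^2$, and therefore

$$\frac d{dt}\Big[\tau C^2+\frac{(\lambda-L^4)^2}{L^2}\Big]=2\tau C\Big(\dot C+\frac\lambda{L^2}-L^2\Big)\le0.$$

While $C\le0$, the multiplier does not increase. For $\tau>L^8$, the trajectory thus stays in the set

$$\{\tau C_+^2+(\lambda-L^4)^2/L^2\le L^6\}.$$

In particular, it stays in $D$, with $\lambda\le2L^4$, $C\le L^3/\sqrt\tau$ and $|\dot C|\le M:=L^2+2L^6$.

Let $t_0$ be the first time at which $\lambda=0$ or $C\ge-\tau^{-1/2}$. Before then $\dot\lambda\le-\sqrt\tau$, so $t_0\le1$. Consider a maximal interval after $t_0$ on which $\lambda>0$ and $C<0$. On it,

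$$\frac d{dt}\big[\tau C^2/2+M\lambda\big]=\tau C(\dot C+M)\le0.$$

Since $\lambda$ decreases on this interval, it is positive at the left endpoint. That endpoint either has $C=0$ or is $t_0$, and in both cases $\tau C^2\le1$ there. So $\tau C^2\le1+4ML^4$ on the whole interval.

We have shown that there is $\Delta=O(\tau^{-1/2})$ such that, for $t\ge t_0$,

$$C\le\Delta,\qquad\text{and}\qquad\lambda=0\ \text{ whenever }C\le-\Delta. \tag{8}$$

Choose $\tau_1>L^8$ large enough that $\Delta\le1/L$.

**Next, we build a Lyapunov function that tolerates oscillations of $\lambda$.** For $|C(\phi)|\le\Delta$, follow the field $-\nabla C/|\nabla C|^2$ from $\phi$ for time $C(\phi)+\Delta$. This leads to a point $R(\phi)$ on the surface $\{C=-\Delta\}$, with $|R-\phi|=O(\Delta)$.

Let $N=\nabla C(R)/|\nabla C(R)|$ and $P=I-NN^T$. The flow runs for time at most $2\Delta$, so its spatial derivative is $I+O(\Delta)$. Differentiating the running time as well gives $DR=P+O(\Delta)$. Two identities hold exactly:

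$$DR\,\nabla C(\phi)=0,\qquad N^TDR=0.$$

The first holds because $R$ is constant along flow lines. The second holds because $R$ takes values in a level set of $C$.

Put $p=P\nabla J(\theta,R)$ and $\nu=(N\cdot\nabla J(\theta,R))_+$. The first identity removes the multiplier from the motion of $R$:

$$\dot R=-DR\,\nabla J(\theta,\phi)=-p+O(\Delta),\qquad N\cdot\dot R=0.$$

Define

$$W=\begin{cases}J(\theta,\phi),&C\le-\Delta,\\ J(\theta,R)+\nu\,(C+\Delta),&|C|\le\Delta.\end{cases}$$

The two formulas agree on $C=-\Delta$, so $W$ is bounded and Lipschitz along the trajectory. Inside the band, almost everywhere,

$$\tfrac d{dt}J(\theta,R)=-|p|^2+O(\Delta|p|+\sigma),\qquad|\dot\nu|=O(|p|+\Delta+\sigma).$$

Since $\lambda\ge0$, we also have

$$\nu\dot C\le-\nu\,\nabla C(\phi)\cdot\nabla J(\theta,\phi)\le-\nu^2/L+O(\Delta\nu).$$

By Young's inequality,

$$\dot W\le-\frac{|p|^2+\nu^2}{2L}+O(\Delta^2+\sigma).$$

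Taking $\mu=(-N\cdot\nabla J(\theta,R))_+/|\nabla C(R)|$ in the residual gives $\mathrm{res}\le|p|+\nu+O(\Delta)$.

At almost every time with $C\le-\Delta$, Eq. (8) gives $\dot W=-|\nabla J|^2+O(\sigma)$, while $\mathrm{res}\le|\nabla J|$. In both regions, therefore,

$$\dot W\le-c''\,\mathrm{res}^2+O(1/\tau+\sigma)$$

for some $c''>0$ that depends only on $L$. Integrating from $t_0$ proves (a), since $[0,t_0]$ contributes $O(1)$.

**Last, we bound the gap.** Following $-\nabla C$ back to $\Phi$ shows that, along the trajectory,

$$J(\theta',\phi(t))\ge V(\theta')-O(\tau^{-1/2})\quad\text{for every }\theta'. \tag{9}$$

For (b), let $\theta^*$ maximize $V$. The standard regret argument for projected gradients (Zinkevich, 2003) gives

$$\tfrac12\tfrac d{dt}|\theta-\theta^*|^2\le\tau^{-1}\nabla_\theta J\cdot(\theta-\theta^*)\le\tau^{-1}\big(J(\theta,\phi)-J(\theta^*,\phi)\big).$$

By Eq. (9), the time average of $J(\theta,\phi)$ is at least $V(\theta^*)-O(\tau^{-1/2}+\tau/T)$. Condition 4 gives $V(\theta)\ge J(\theta,\phi)-\kappa\,\mathrm{res}$. Part (a) with $\sigma=L/\tau$ and the Cauchy–Schwarz inequality now prove (b).

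For (c), hold each point of a finite $\tau^{-1/2}$-net of $\Theta$ for time $\tau$, and record the average of $J$. The Lyapunov inequality applies to each holding period with $\sigma=0$. By condition 4 and Eq. (9), each recorded average is within $O(\kappa/\sqrt\tau)$ of that point's robust return. Since $V$ is $L$-Lipschitz, committing to the point with the best average proves (c). ∎

## C. Proof of Theorem 4.1

Write $x$ for $\phi$, and take $\bar\phi=0$ and $\epsilon=1/2$.

**The constraint.** Let $C=(x^2-1)/2$ for $x\le2$. We extend it through $\ell=(\log C)'$ on $x>1$. Put $\ell_0=2x/(x^2-1)$ and $\ell'=\psi\ell_0'$, where the smooth cutoff $\psi\in[0,1]$ is one on $(1,2]$ and zero on $[3,\infty)$. Then $\ell\ge\ell_0>0$ and $\ell'+\ell^2\ge\ell_0'+\ell_0^2>0$. Hence $C''>0$, and $K=C+1/2$ has the form $m^2/2$ with $m$ smooth.

Let $Q=C'^2-CC''$, which equals $-C^2\ell'$ for $x>1$. Then

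$$Q=(1+x^2)/2\ \text{ for }x\le2,\qquad Q\ge0\ \text{ everywhere},\qquad Q=0\ \text{ for }x\ge3.$$

**The rewards.** Choose a smooth $\omega\ge0$ supported in $[0.9,2]$ and points $x_1<1<x_2$. We require $\omega>1$ on $(x_1,x_2)$, $\omega<1$ outside $[x_1,x_2]$, and $\omega\le2$ on $[0,1]$. Define $s_0=1$ for $x\le0.9$ and $xs_0'=\omega s_0$ afterwards. Then $s_0$ equals a constant $\bar s$ on $[2,\infty)$.

Take $\omega$ large enough on $(1,2)$ that $\bar s>2C'(4)$. Fix $X$ with $C'(X)>2(\bar s+1)$, and fix $\alpha>0$ with

$$2\alpha(\bar s+1)X\le\min_a\min\{\delta,\bar r_a,1-\bar r_a\}.$$

On $[-1,X]$, define

$$r_a(x)=\bar r_a-\alpha\int_0^xs_a,\qquad s_a=s_0+\eta w_a.$$

The smooth functions $w_a$ are chosen below. They will vanish for $x\le2$, have $w_a'>0$ for $x>2$, and coincide outside a compact subset of $(3,4)$. The number $\eta>0$ is chosen afterwards, small enough that $\eta w_a\le1$ on $[-1,X]$. Extend each $r_a$ smoothly to $\mathbb R$, staying within $2\alpha(\bar s+1)X$ of $\bar r_a$. Since $\Phi=[-1,1]$, part (a) holds.

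Apply the scaling rule, and keep the names $\lambda,\tau$ for the rescaled quantities. With $s=\sum_a\pi_as_a$, the follower obeys

$$\dot x=s-\lambda C',\qquad\dot\lambda=\tau C,\qquad x(0)=0,\quad\lambda(0)=1/\alpha.$$

The $a$-th coordinate of the bracket in Eq. (2) is $\pi_a(F_a-\pi\cdot F)$, where

$$F_a=r_a+\frac{\alpha\,s_a\,s\,C}{s'C+\lambda Q}. \tag{10}$$

The denominator is $-1/\alpha$ times the original $AC-\lambda B^2$.

**First, the trajectory meets no singularity.** The drift is positive at $x=0$, so $x\ge0$. The multiplier decreases only when $x<1$. If also $\lambda\le3/4$, then $\dot x\ge1/4$. So $x$ passes $1$ within time $4$, and it cannot return while $\lambda\le3/4$. Thus $\lambda\ge3/4-2\tau\ge1/2$ for $\tau\le1/8$. The choice of $X$ then gives $x\le X$.

Similarly, $\dot x\le-1$ whenever $x\ge1$ and $\lambda\ge\bar s+2$. Hence $\lambda$ is bounded above, uniformly in small $\tau$ and $\eta$.

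On this compact region, $s'C+\lambda Q>0$:

- On $[0,0.9]\cup[1,2]$, we have $s'C\ge0$ and $Q>0$.
- On $[0.9,1]$, we have $s'\le2/0.9^3$ and $|C|\le0.095$, so $|s'C|<0.27<0.45\le\lambda Q$.
- On $(2,X]$, we have $s'C>0$ and $Q\ge0$.

The solution therefore exists for all time.

Outside $(3,4)$, the second term of Eq. (10) does not depend on $a$. Inside $(3,4)$, we have $Q=0$ and $s'=\eta\,\pi\cdot w'$, so $\eta$ cancels in the differences. For fixed $w$, uniformly along the trajectory,

$$F_a-F_n=\Psi_a(\pi,x)+O(\eta),\qquad\Psi_a=\bar r_a-\bar r_n+\alpha\bar s\,\frac{w_a-w_n}{\pi\cdot w'}. \tag{11}$$

The fraction is read as zero outside $(3,4)$, which makes $\Psi$ continuous.

**Second, we average the follower.** Its motion is a relaxation oscillation (Mishchenko & Rozov, 1980). We give the argument directly, because the policy perturbs it.

Let $\Lambda=s_0/C'$ on $(0,X]$. Its derivative is negative on $(0,x_1)$, positive on $(x_1,x_2)$, and negative on $(x_2,X]$. Put $\lambda_-=\Lambda(x_1)$ and $\lambda_+=\Lambda(x_2)$. Let $x_-(\lambda)\le x_1$ and $x_+(\lambda)\ge x_2$ be the two decreasing branches of $\Lambda^{-1}$. Define a probability measure $\rho$ by

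$$\int g\,d\rho\ \propto\ \int_{\lambda_-}^{\lambda_+}\Big[\frac{g(x_-(\lambda))}{|C(x_-(\lambda))|}+\frac{g(x_+(\lambda))}{C(x_+(\lambda))}\Big]d\lambda. \tag{12}$$

This measure does not depend on $w$. It has positive density on $[3,4]$, since $\Lambda(X)<1/2$, $1<\lambda_-<10/9$ and $\Lambda(4)>2$.

**Lemma C.1.** *Use the slow time $u=\tau t$. For every bounded equicontinuous family of functions $g$ on $[0,X]$ and every $\xi'>0$, there is $T$ such that, for all sufficiently small $\tau$ and $\eta$, every policy path and every $u_0\ge0$,*

$$\Big|\frac1T\int_{u_0}^{u_0+T}g(x)\,du-\int g\,d\rho\Big|\le\xi'.$$

*Proof.* In slow time,

$$\tau\,\frac{dx}{du}=s_0-\lambda C'+O(\eta),\qquad\frac{d\lambda}{du}=C(x).$$

Fix a small $\xi>0$. Below, $o(1)$ refers to $(\tau,\eta)\to0$ and is uniform in the policy path.

Suppose that $x\le x_1$ and $\lambda>\lambda_-+\xi$, as holds initially. While $\lambda\ge\lambda_-+\xi$, the drift at $x_1$ is negative. So $x$ stays below $x_1$, and $\lambda$ falls at rate at least $|C(x_1)|$. In this range $x_-$ is Lipschitz. Outside any fixed neighborhood of $x_-(\lambda)$, the drift points toward it and is bounded away from zero. After time $o(1)$, we therefore have $x=x_-(\lambda)+o(1)$ until $\lambda$ reaches $\lambda_-+\xi$.

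Let $x_1'=(x_1+1)/2$. Until $x$ reaches $x_1'$, the multiplier keeps falling at rate at least $|C(x_1')|$. Once $\lambda\le\lambda_--\xi$, the drift is positive and bounded away from zero on $[0,x_1']$. So $x$ reaches $x_1'$ within time $O(\xi)+o(1)$.

For small $\xi$, we have $\Lambda>\lambda_-+2\xi$ on $[x_1',x_2]$. This interval is therefore crossed in time $o(1)$. On arrival at $x_2$, the multiplier is $\lambda_-+O(\xi)+o(1)$.

The second half of the cycle follows by the same argument with signs reversed and with $x_2'=(1+x_2)/2$. The follower tracks $x_+(\lambda)$ until $\lambda=\lambda_+-\xi$. It then returns to $x_1$ within time $O(\xi)+o(1)$, with $\lambda=\lambda_++O(\xi)+o(1)$, and the cycle repeats.

On the two tracking phases, substitute $du=|d\lambda|/|C|$. The integral of $g$ over each full cycle then approaches the right side of Eq. (12), as first $(\tau,\eta)\to0$ and then $\xi\to0$. Taking $g=1$ gives the length of the cycle. The initial phase and incomplete cycles contribute $O(1/T)$ to a window average. ∎

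**Third, we choose $w$.** The functions $\pi\mapsto1/(p\cdot\pi)$, for $p\in(0,\infty)^n$, span a dense subspace of the continuous functions on the simplex. Indeed, their closed span contains all derivatives in $p$ at $p=(1,\dots,1)$, and these are nonzero multiples of all monomials in $\pi$.

We can therefore choose finitely many $p_j\in(0,\infty)^n$ and $v_j\in\mathbb R^n$, with $v_{j,n}=0$, such that

$$\Big|\sum_j\frac{v_{j,a}}{p_j\cdot\pi}-\big(f_a(\pi)-f_n(\pi)-\bar r_a+\bar r_n\big)\Big|\le\frac\delta{10}\quad\text{for all }a,\pi.$$

Take disjoint closed intervals $I_j\subset(3,4)$ of positive length, and let $y_j$ be the $\rho$-barycenter of $I_j$. Choose smooth functions $z_a$, compactly supported in $(3,4)$, with $z_n=0$ and

$$z_a(x)=\frac{v_{j,a}}{\alpha\bar s\,\rho(I_j)}+(p_{j,a}-p_{j,n})(x-y_j)\quad\text{on }I_j.$$

Set $w_a=w_n+z_a$. Choose $w_n$ to vanish for $x\le2$, with $w_n'=p_{j,n}$ on $I_j$ and $w_n'+z_a'>0$ on $(2,\infty)$ for all $a$. A partition of unity provides such a function, since $p_{j,n}+z_a'=p_{j,a}>0$ on $I_j$.

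On $I_j$ we have $w'=p_j$. By the choice of $y_j$, the last term of $\Psi_a$ integrates over $I_j$ to exactly $v_{j,a}/(p_j\cdot\pi)$.

Now add $M\zeta$ to $w_n'$, where $\zeta\ge0$ is smooth and vanishes exactly on $(-\infty,2]\cup\bigcup_jI_j$. This leaves the integrals over the $I_j$ unchanged. By dominated convergence, the integral of that term over the rest of $(3,4)$ tends to zero as $M\to\infty$, uniformly in $\pi$. For large $M$,

$$\Big|\int\Psi_a(\pi,x)\,d\rho(x)-\big(f_a(\pi)-f_n(\pi)\big)\Big|\le\frac\delta5\quad\text{for all }a,\pi. \tag{13}$$

**Last, we average the leader.** Fix this $w$. Apply Lemma C.1 to the family $\{\Psi_a(\pi,\cdot)\}$ with $\xi'=\delta/10$, which gives $T$. Fix $\eta$ small enough for the lemma, and small enough that the error in Eq. (11) is at most $\delta/10$.

Return to the original variables and put $T_0=\alpha T$. A window of slow length $T$ lasts for time $T_0/\tau$. The differences $F_a-F_n$ are bounded, so each $\pi_a$ changes by a factor $1+O(\sigma T_0/\tau)$ during the window.

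By Eqs. (11) and (13) and the lemma, the window average of $F_a-F_n$ is within $2\delta/5+O(\sigma T_0/\tau)$ of $f_a-f_n$, evaluated at the start of the window. Subtracting the $\pi$-average at most doubles this error. Integrating $\dot\theta_a=\sigma\pi_a(F_a-\pi\cdot F)$ gives Eq. (3) with

$$|e_a|\le4\delta/5+O(\sigma T_0/\tau).$$

This is at most $\delta$ when $c_0$ is small enough. ∎
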